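\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rH}{\mathrm{H}}
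\newcommand{\rS}{\mathrm{S}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title[Completeness of quantum optimal transport]{Quantum optimal transport is complete for semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The classical bi-partite optimal transport problem is a very special linear program, which can be solved in nearly linear time. Its quantum analog is a semidefinite program (SDP). In this paper we show that the quantum problem is as hard as a general SDP, even for a fixed standard cost: the SWAP cost, the quadratic cost of one harmonic oscillator, or the cost which compares a single bit. From an SDP of size $M$ we compute, in $M^{1+o(1)}$ operations, two density matrices of order $M^{1/2+o(1)}$. Their transport cost decides whether the SDP is feasible, and if it is, their optimal couplings project onto its feasible set. The reduction is exact and is stable under errors. We also show that for these costs on $\C^n\otimes\C^n$ every self-concordant barrier for the dual problem has parameter at least $n^{2-o(1)}$. Thus the logarithmic barrier is nearly optimal, in contrast with the classical case.
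\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}
\subsection{Classical and quantum optimal transport}
The classical bi-partite optimal transport problem (OTP) is to minimize a linear function over the nonnegative $n\times n$ matrices with given row and column sums. It is a flow problem, and it can be solved to high accuracy in $O(n^2)$ operations, up to logarithmic factors \cite{BLN20}. For the quadratic cost on the line it is solved by sorting. To obtain general linear programs one passes to three-way tables, as shown by De Loera and Onn \cite{DO06}, or to flows with two commodities, for which Ding, Kyng and Zhang \cite{DKZ22} gave a nearly linear time reduction.

Let $[n]=\{1,\ldots,n\}$. Denote by $\rS_n$ and $\rH_n$ the real symmetric and the Hermitian matrices of order $n$. We write $\|\cdot\|$ for the Euclidean and the spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a pair $R=(\rho_1,\rho_2)$ of density matrices of orders $n_1,n_2$, and a Hermitian cost $C$ on $\C^{n_1}\otimes\C^{n_2}$, the quantum OTP is
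\begin{equation}\label{qotp}
\kappa(C,R)=\min_{\rho\in\Gamma(R)}\tr C\rho,\qquad
\Gamma(R)=\{\rho\succeq0:\ \tr_2\rho=\rho_1,\ \tr_1\rho=\rho_2\}.
\end{equation}
We consider three families of costs on $\C^n\otimes\C^n$.
\begin{enumerate}[(i)]
\item The \emph{SWAP cost} is $C_n^{\rm sw}=\frac12(I-\F)$, where $\F(x\otimes y)=y\otimes x$. It was studied by Cole, Eckstein, Friedland and \.Zyczkowski \cite{FECZ22,CEFZ23}, who call $1-2\kappa$ the SWAP-fidelity and give a semi-analytic formula for qubits.
\item The \emph{one-bit cost} is $C_n^{\rm bit}=(\Pi_n\otimes I-I\otimes\Pi_n)^2$, where $\Pi_n=\diag(1,0,1,0,\ldots)$. Here $\kappa$ is the least probability that the two parties disagree when both measure $\Pi_n$. For diagonal marginals it equals $|\tr\Pi_n(\rho_1-\rho_2)|$.
\item The \emph{oscillator cost} $C_n^{\rm osc}$ is the compression of
$(\hat q\otimes I-I\otimes\hat q)^2+(\hat p\otimes I-I\otimes\hat p)^2$
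to the Fock states $|0\rangle,\ldots,|n-1\rangle$ in each factor. Here $\hat q,\hat p$ are the position and the momentum. This is the cost of Golse, Mouhot and Paul \cite{GMP16} and, up to a transposition, of De Palma and Trevisan \cite{DT21}.
\end{enumerate}
For a fixed family the input of \eqref{qotp} is just $R$, which has $O(n^2)$ entries.

Iterative methods for the entropic relaxation of \eqref{qotp} are studied in \cite{FGP23,RR25}. Friedland \cite{Fri25} applied the interior point method (IPM) to the dual problem, whose domain is
\begin{equation}\label{dom}
\begin{aligned}
&\hat\rD(C)=\{(X,Y)\in\rH_n\times\rH_n:\ C-X\otimes I-I\otimes Y\succ0\},\\
&\rD(C)=\{(X,Y)\in\hat\rD(C):\ \tr X=\tr Y\}.
\end{aligned}
\end{equation}
The barrier $-\log\det(C-X\otimes I-I\otimes Y)$ has parameter at most $n^2$. From it he obtained $O(n)$ iterations and $O(n^7)$ operations, up to logarithmic factors.

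This leads to two questions. Does the quantum OTP have a structure which makes it easier than a general semidefinite program? Does its dual have a better barrier, as the classical dual does? We show that the answer to both is no.

\subsection{Semidefinite programs}
We write a semidefinite program (SDP) as a feasibility problem
\begin{equation}\label{sdp}
\begin{aligned}
&Z=[z_{ij}]\in\rS_N,\qquad Z\succeq0,\qquad z_{ii}\le1\quad(i\in[N]),\\
&\sum_{i,j\in[N]}a_{tij}z_{ij}=b_t\quad(t\in[m]),
\end{aligned}
\end{equation}
where $a_{tij},b_t\in[-1,1]$. Its \emph{size} $M\ge2$ is $N+m$ plus the number of nonzero $a_{tij}$. Let $\cZ$ be its solution set. A matrix $Z\succeq 0$ is an \emph{$\eta$-solution} if it violates each linear constraint by at most $\eta$. An SDP with a known bound on its solutions is brought to this form by scaling, and an objective function is handled by bisection.

The \emph{semidefinite feasibility problem} (SDFP) is to decide whether given rational linear equations have a solution $Z\succeq0$, with no bound on $Z$. We know of no polynomial time algorithm for the SDFP. It contains the comparison of numbers given by arithmetic circuits \cite{TV08}.

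\subsection{Our contribution}
Our main result is the following theorem.

\begin{theorem}\label{main}
Let $(C_n)$ be one of the three families above. There are an absolute constant $a$ and integers $n=n(M)=M^{1/2+o(1)}$ with the following property. Given an SDP \eqref{sdp} of size $M$, one can compute in $M^{1+o(1)}$ operations a pair $R$ of real density matrices of order $n$ and a number $\kappa_0$, such that the following holds for some linear map $\Phi:\rH_{n^2}\to\rS_N$.
\begin{enumerate}[(a)]
\item $\kappa(C_n,R)\ge\kappa_0$, with equality if and only if $\cZ\ne\emptyset$.
\item If $\cZ\neq\emptyset$, then $\Phi$ maps the set of optimal couplings onto $\cZ$.
\item If $\eta\in(0,1]$, $\rho\in\Gamma(R)$ and $\tr C_n\rho\le\kappa_0+(\eta/M)^a$, then $\Phi(\rho)$ is an $\eta$-solution.
\end{enumerate}
For the SWAP cost and the one-bit cost, rational data give rational $R$ and $\kappa_0$, which are computed in polynomial time on a Turing machine.
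\end{theorem}

In particular, every compact spectrahedron is an affine image of the set of optimal couplings of two states. The two states have only $M^{1+o(1)}$ entries, so the reduction preserves the exponent of the running time.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\alpha\ge1$. Suppose that for one of the three families, $\kappa(C_n,R)$ can be found within $\delta$ in $n^{2\alpha}\log^{O(1)}(n/\delta)$ operations whenever $\rho_1,\rho_2\succeq(\delta/n)I$. Then for every SDP \eqref{sdp} and $\eta\in(0,1]$ one can correctly assert either that $\cZ=\emptyset$ or that an $\eta$-solution exists, in $M^{\alpha+o(1)}\log^{O(1)}(2/\eta)$ operations.
\item For the SWAP cost and for the one-bit cost, deciding whether $\kappa(C_n,R)\le\kappa_0$, for rational $R$ and $\kappa_0$, is polynomial time equivalent to the SDFP.
\end{enumerate}
\end{corollary}

For example, a high accuracy algorithm for the SWAP-fidelity with complexity $n^{4-c}$, $c>0$, would solve all sparse SDPs in subquadratic time. We know of no such algorithm even for sparse linear programs. See \cite{SZ26b} for recent SDP solvers.

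We now turn to barriers, whose definition is recalled in Appendix \ref{sec:bar}. The dual domain of the classical OTP has dimension $2n-1$. Its logarithmic barrier has $n^2$ terms, but it can be replaced by a barrier with parameter $O(n)$ \cite{NN94}, and by an efficiently computable one with parameter $n\log^{O(1)}n$ \cite{LS19}. Song and Zhang \cite{SZ26a} extended the latter construction to SDPs. Their bound is nearly linear in the dimension, which is $2n^2-1$ for $\rD(C)$, so it gives no gain here. No other construction can give a substantial gain.

\begin{theorem}\label{barthm}
\leavevmode
\begin{enumerate}[(a)]
\item For each $n\ge2$ there is a diagonal cost $C$ on $\C^n\otimes\C^n$ such that every barrier for $\rD(C)$ has parameter at least $\frac38n^2-n$.
\item For each of the three families, every barrier for $\rD(C_n)$ has parameter at least $n^{2-o(1)}$.
\end{enumerate}
\end{theorem}

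This limits the standard iteration estimate of the IPM. It is not a lower bound on the number of iterations of every algorithm.

Theorem \ref{main} is modeled on \cite{DO06,DKZ22}. To the best of our knowledge, no completeness result was known for the quantum OTP. We use several older ideas. Our graph is of Ruzsa--Szemer\'edi type \cite{RS78}. It is built from the sets of Salem and Spencer \cite{SS42} and from the switching networks of Clos and Bene\v s \cite{Ben65}. The changes of cost are related to Hamiltonian gadgets \cite{KKR06,CMP18}, and to the testing of a large entangled state by a small interaction \cite{AHL14}. Since the marginals are prescribed, our gadgets have to reproduce the ground space exactly. The weights in the proof of Theorem \ref{barthm}(a) are those of Strassen's degeneration of the matrix multiplication tensor \cite{Str87}.

\subsection{Brief survey of the paper}
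Section \ref{sec:gram} rewrites an SDP as a Gram matrix problem on a graph which depends only on $M$. Section \ref{sec:graph} packs this problem into two density matrices of order $M^{1/2+o(1)}$, with a diagonal cost that is a sum of $\log^{O(1)}M$ tensor products. Section \ref{sec:one} replaces this sum by a single tensor product. Section \ref{sec:three} passes to the three standard costs, and proves Theorem \ref{main} and Corollary \ref{cor}. Section \ref{sec:lower} proves Theorem \ref{barthm}. The operations are counted in Appendix \ref{sec:flop}.

\section{Semidefinite programs and Gram problems}\label{sec:gram}
In Sections \ref{sec:gram}--\ref{sec:three} we fix an SDP \eqref{sdp} of size $M$. All implied constants are absolute. All spaces have dimension $M^{O(1)}$, so the choice among the usual matrix norms does not affect a bound of the form $M^{O(1)}$.

\subsection{Encodings}
A \emph{problem} is a finite list of linear equations and inequalities for an unknown positive semidefinite matrix. The \emph{residual} of a positive semidefinite matrix is its largest violation of these conditions.

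\begin{definition}\label{defenc}
A problem $\cQ$ \emph{encodes} a problem $\cP$ if there is a real linear map $\Phi$, which preserves positive semidefiniteness, such that:
\begin{enumerate}[(a)]
\item $\Phi$ maps the solution set of $\cQ$ onto the solution set of $\cP$.
\item For an absolute constant $a$ and all $\eta\in(0,1]$, a matrix with residual at most $(\eta/M)^a$ is mapped to a matrix with residual at most $\eta$.
\end{enumerate}
\end{definition}

A composition of a bounded number of encodings is an encoding. To verify the definition it is enough to check two things: every solution of $\cP$ is the image of a solution of $\cQ$, and a residual $\delta\le1$ becomes a residual at most $M^{O(1)}\delta^{1/4}$.

A \emph{Gram problem} on a graph asks for real vectors, one for each vertex $u$, with prescribed squared norms $\gamma_{uu}\ge0$ and with prescribed inner products $\gamma_{uv}$ along the edges. Its unknown is the Gram matrix. This is the positive semidefinite completion problem. We start with an elementary normal form.

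\begin{lemma}\label{gram}
The SDP \eqref{sdp} is encoded by a Gram problem with $O(M)$ prescribed entries, each of absolute value $O(M)$.
\end{lemma}
\begin{proof}
Suppose that $\|x\|^2=\alpha$, $\|y\|^2=\beta$ and $\langle x,y\rangle=0$ are prescribed, and that $|\lambda|\le1$. To \emph{adjoin} $x+\lambda y$ means to introduce a new vector $s$ and to prescribe
\[
\langle s,x\rangle=\alpha,\qquad\langle s,y\rangle=\lambda\beta,\qquad\|s\|^2=\alpha+\lambda^2\beta .
\]
These equations hold for $s=x+\lambda y$. If the residual is $\delta$, then $\|s-x-\lambda y\|^2\le9\delta$.

Begin with unit vectors $v_i^+,v_i^-$, $i\in[N]$, and let $\Phi$ return the Gram matrix $Z$ of the vectors $\frac12(v_i^++v_i^-)$. Every $Z\succeq0$ with $z_{ii}\le1$ arises in this way. Indeed, if $Z$ is the Gram matrix of $z_1,\ldots,z_N$, take $v_i^\pm=z_i\pm z_i'$, where $z_i'\perp z_i$ and $\|z_i'\|^2=1-z_{ii}$.

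The equation $t$ of \eqref{sdp} now reads $\sum_{j=1}^r\lambda_j\langle x_j,y_j\rangle=b_t$. Here $|\lambda_j|\le1$, the vectors $x_j,y_j$ are among the $v_i^\pm$, and $r$ is four times the number of nonzero coefficients. For each equation introduce vectors $f_0,g_0$ of norm zero. For $j=1,\ldots,r$ introduce unit vectors $c_j,d_j$, and prescribe that both are orthogonal to $x_j,y_j,f_{j-1},g_{j-1}$. Adjoin
\[
x_j+c_j,\qquad y_j-d_j,\qquad f_j=f_{j-1}+c_j,\qquad g_j=g_{j-1}+\lambda_jd_j,
\]
and prescribe that the first two of these are orthogonal. Finally prescribe $\langle f_r,g_r\rangle=b_t$.

If the residual is $\delta\le1$, then $z_{ii}\le1+\delta$, and the equalities
\[
\langle c_j,d_j\rangle=\langle x_j,y_j\rangle,\qquad
\langle f_j,g_j\rangle=\langle f_{j-1},g_{j-1}\rangle+\lambda_j\langle c_j,d_j\rangle
\]
hold up to $M^{O(1)}\sqrt\delta$. Hence $Z$ has residual at most $M^{O(1)}\sqrt\delta$. Conversely, let $Z\in\cZ$. Choose each pair $c_j,d_j$ in a new plane, orthogonal to all previous vectors, with $\langle c_j,d_j\rangle=\langle x_j,y_j\rangle$. This solves the Gram problem.
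\end{proof}

\subsection{A system of triangles}
Fix a constant $c_0\ge 1$ such that the problem of Lemma \ref{gram} has at most $c_0M$ prescribed entries, counted as ordered pairs. Let $h\ge2$ be the least integer such that $k=h^2$ satisfies $k!\ge c_0M$. Set
\[
\Delta=\{(a,b,a+b):a,b\in[h]\},\qquad\cX=[2h]^k .
\]
Let $W$ be the set of bijections $[k]\to\Delta$. We view $w\in W$ as a triple $(w_0,w_1,w_2)\in\cX^3$ with $w_2=w_0+w_1$. The symmetric group on $[k]$ acts on $\cX$ and on $W$ by permuting the coordinates. Let $\Sigma$ be the set of its elements which move at most three points, so that $|\Sigma|\le k^3$. For distinct $i,j\in\{0,1,2\}$ let
\[
\cE_{ij}=\{(w_i,w_j):w\in W\}\subset\cX\times\cX .
\]
A \emph{rectangle} is a set of the form $U\times U'$.

\begin{lemma}\label{tri}
\leavevmode
\begin{enumerate}[(a)]
\item $k=O(\log M)$, $|W|=M^{1+o(1)}$ and $|\cX|=M^{1/2+o(1)}$.
\item Any two components of $w\in W$ determine $w$. If $(x,y)\in\cE_{01}$, $(x,z)\in\cE_{02}$ and $(y,z)\in\cE_{12}$, then $(x,y,z)\in W$.
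\item The complement of $\cE_{ij}$ is a union of at most $5k^2$ rectangles.
\item Every permutation of $W$ is a product of $2k-1$ permutations $\tau$ of $W$, each of which satisfies $\tau(w)\in\Sigma w$ for all $w\in W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This follows from the minimality of $h$ and the inequalities
\[
k!\le k^{2h}\,((h-1)^2)!,\qquad k!\le|\cX|^2=(4k)^k\le(4e)^kk!,
\]
since $k^{2h}$ and $(4e)^k$ are $(k!)^{o(1)}$.

(b) The first claim follows from $w_2=w_0+w_1$. The Gram matrix of $w_0,w_1,w_2$ is the same for all $w\in W$. By assumption it is also the Gram matrix of $x,y,z$. Hence $\|x+y-z\|^2=0$. As $(x,y)\in\cE_{01}$, we get $(x,y,z)\in W$.

(c) The projection of $\Delta$ on the components $i,j$ is injective. Thus $(x,y)\in\cE_{ij}$ if and only if the $k$ pairs $(x_t,y_t)$ are distinct and lie in this projection. The complement is the union of the rectangles $\{x_s=x_t\}\times\{y_s=y_t\}$ for $s<t$, and of the rectangles $\{x_t=a\}\times\{y_t=b\}$ for $(a,b)$ outside the projection. Their number is at most $k^2+4h^2k$.

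(d) Let $\sigma$ be a permutation of a finite set $U\times U'$. Form a bipartite multigraph on two copies of $U'$, in which each $w\in U\times U'$ is an edge joining the second coordinates of $w$ and $\sigma(w)$. It is $|U|$-regular, so by K\"onig's theorem its edges have a proper coloring by $U$. Now $\sigma$ is a product of three permutations. The first replaces the first coordinate by the color. The second brings the second coordinate to its final value, and the third does the same for the first coordinate. By induction, a permutation of a product of $k$ sets is a product of $2k-1$ permutations, each of which changes only one coordinate.

Fix $w_*\in W$. Each $w\in W$ is uniquely $t_k\cdots t_1w_*$, where $t_j$ is the transposition $(a_j\ j)$, $a_j\in[j]$, and $(j\ j)$ is the identity. This identifies $W$ with $[1]\times\cdots\times[k]$. A change of one coordinate multiplies $w$ by a conjugate of $(a_j'\ j)(a_j\ j)$, which lies in $\Sigma$.
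\end{proof}

\subsection{A universal network}
Introduce \emph{stations} $o$ and $(i,j)$, for $i\in[2]$ and $j\in[2k-2]$. Put $(i,0)=(i,2k-1)=o$. For all $i\in[2]$, $j\in[2k-1]$ and $g\in\Sigma$ introduce a \emph{line} from $(i,j-1)$ to $(i,j)$ with label $g$.

The graph $\cN$ has a vertex $(r,w)$ for each station $r$ and each $w\in W$. For each line from $r$ to $r'$ with label $g$, and each $w\in W$, it has a path of length three from $(r,w)$ to $(r',gw)$, with two new inner vertices. Thus $\cN$ depends only on $M$, and it has $M^{1+o(1)}$ vertices and edges.

\begin{lemma}\label{net}
The SDP \eqref{sdp} is encoded by a Gram problem on $\cN$, whose prescribed entries are $O(M)$ in absolute value.
\end{lemma}
\begin{proof}
Take the problem of Lemma \ref{gram}. Identify the ordered pairs $(u,v)$ for which $\gamma_{uv}$ is prescribed, including those with $u=v$, with distinct elements of $W$. Let $\sigma_1$ permute cyclically the pairs with a given first component, and let $\sigma_2(u,v)=(v,u)$. Both permutations fix the rest of $W$.

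Apply Lemma \ref{tri}(d) to $\sigma_i$. For each pair $w=(u,v)$ we get a route in $\cN$ from $(o,w)$ to $(o,\sigma_i(w))$ through the stations $(i,\cdot)$. Distinct routes share no edges and no inner vertices. Prescribe the value $\gamma_{uu}$ at the first vertex of this route, at its inner vertices, and on all its edges except the last. On the last edge prescribe $\gamma_{uu}$ if $i=1$, and $\gamma_{uv}$ if $i=2$. Prescribe zero at all other vertices and edges of $\cN$. Let $\Phi$ return the Gram matrix of the vectors at the vertices $(o,(u,u))$.

Given a solution of the old problem, put the vector of $u$ at the first vertex and the inner vertices of each route that starts at some $(o,(u,v))$. Put zero at the unused vertices. This solves the new problem, because every unused edge has an unused end.

Conversely, suppose that the residual is $\delta\le1$. If an edge and both its ends carry the same prescribed value, then the vectors at its ends differ by at most $2\sqrt\delta$. Following the routes of $\sigma_1$, we see that for fixed $u$ the vectors at all $(o,(u,v))$ agree up to $M^{O(1)}\sqrt\delta$. The routes of $\sigma_2$ then give the inner products $\gamma_{uv}$ up to $M^{O(1)}\sqrt\delta$.
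\end{proof}

\section{Quantum couplings supported on a bipartite graph}\label{sec:graph}
For a cost $H\succeq0$ and a pair $R$ of density matrices, denote by $\cT(H,R)$ the problem
\[
\rho\succeq0,\qquad\tr_2\rho=\rho_1,\qquad\tr_1\rho=\rho_2,\qquad\tr H\rho=0 .
\]
It asks for a coupling supported in $\ker H$, as in the quantum Strassen theorem \cite{ZYYY18,FGZ19}. In this section $H$ is diagonal, and its kernel is spanned by the edges of a bipartite graph. We call the vertices on the two sides \emph{rows} and \emph{columns}.

The idea is simple. We have
\begin{equation}\label{ptr}
(\tr_2\rho)_{xx'}=\sum_y\rho_{(x,y)(x',y)} .
\end{equation}
If $\rho$ is supported on the edges, and the rows $x,x'$ have exactly one common neighbor, then this entry of the marginal prescribes a single entry of $\rho$. We need a graph in which there are almost quadratically many such pairs.

\subsection{The graph}
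A \emph{layer} is a copy of $\cX$. Take layers $r_0,r_1,r_2$ for each station $r$, and layers $b_3,b_4,b_5$ for each line $b$. The layers with even subscripts consist of rows, and the others of columns. Let $b$ be a line from $r$ to $r'$ with label $g$, and let $w\in W$. The \emph{track} of $(b,w)$ is the following path with eight edges:
\[
\begin{array}{c|ccccccccc}
\text{layer}&r_0&r_1&r_2&b_3&b_4&b_5&r_0'&r_1'&r_2'\\ \hline
\text{vertex}&w_0&w_1&w_2&w_0&w_1&w_2&gw_0&gw_1&gw_2
\end{array}
\]
Let $G_0$ be the union of all tracks.

Split the edges of a track into four consecutive pairs, and assign these pairs to the four vertices of the corresponding path in $\cN$. By Lemma \ref{tri}(b), this partitions the edges of $G_0$ into pairs $\{e_u,e_u'\}$, one for each vertex $u$ of $\cN$.

Call two vertices a \emph{tight pair} if they are at distance two along a track. The tight pairs of rows correspond bijectively to the vertices $u$ of $\cN$, and are joined by the edges $e_u,e_u'$. The tight pairs of columns correspond bijectively to the edges $uv$ of $\cN$, and are joined by one of $e_u,e_u'$ together with one of $e_v,e_v'$.

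Call a set of rows \emph{free} if it contains no tight pair. Each layer is free. The tight pairs between two layers form either the empty set or a copy of some $\cE_{ij}$. In the first case the union of the two layers is free. In the second case each rectangle $U\times U'$ of Lemma \ref{tri}(c) gives a free set $U\cup U'$. Hence there is a family $\cF_1$ of $k^{O(1)}$ nonempty free sets, such that every row, and every pair of rows which is not tight, lies in one of them. Define $\cF_2$ in the same way for the columns.

To obtain the graph $G$ from $G_0$, add for each $U\in\cF_1$ a new column whose neighbors are the elements of $U$. Add a new row for each $U\in\cF_2$ in the same way. Let $n_1,n_2$ be the numbers of rows and columns of $G$.

\begin{lemma}\label{graph}
\leavevmode
\begin{enumerate}[(a)]
\item $n_1,n_2=M^{1/2+o(1)}$.
\item Each tight pair has exactly one common neighbor in $G$.
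\item The set of non-edges in $[n_1]\times[n_2]$ is a union of $\ell=k^{O(1)}$ rectangles, where $\ell\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There are $k^{O(1)}$ layers and $k^{O(1)}$ new vertices.

(b) A new vertex is not a common neighbor, since its neighborhood is free. The layers of the tight pair are both adjacent to only one layer, which lies between them on the track. Relabel the three layers of $r'$ by $g^{-1}$. This does not change the edges among them, since the sets $\cE_{ij}$ are invariant. Now the tight pair is $(w_i,w_l)$, and the edges from its two layers to the middle layer form $\cE_{ij}$ and $\cE_{lj}$, where $\{i,j,l\}=\{0,1,2\}$. By Lemma \ref{tri}(b), a common neighbor completes $(w_i,w_l)$ to an element of $W$, and this element is $w$.

(c) The edges between two layers form the empty set or a copy of some $\cE_{ij}$, so Lemma \ref{tri}(c) applies. The non-edges at a new vertex form one rectangle.
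\end{proof}

Let $P_t$ and $Q_t$ be the diagonal projections on the two sides of the rectangle $t\in[\ell]$, and set
\begin{equation}\label{HG}
H_G=\sum_{t=1}^\ell P_t\otimes Q_t .
\end{equation}
This matrix is diagonal. Its diagonal entries are zero on the edges of $G$, and at least one on the non-edges.

\subsection{The marginals}
\begin{proposition}\label{marr}
There is a pair $R_G$ of real positive definite density matrices such that $\cT(H_G,R_G)$ encodes the SDP \eqref{sdp}.
\end{proposition}
\begin{proof}
Let $\gamma_{uv}$ be the data of the Gram problem on $\cN$. Put $\mu=2\sum_u\gamma_{uu}$ and $\lambda=1+2\sum|\gamma_{uv}|$, where the last sum is over all prescribed entries, including the diagonal ones. Give the edges $e_u,e_u'$ the weight $\gamma_{uu}$, and give each edge of $G$ outside $G_0$ the weight $\lambda$.

Define $\rho_1\in\rS_{n_1}$ and $\rho_2\in\rS_{n_2}$ as follows. A diagonal entry is the total weight of the edges at that vertex. The entry of $\rho_1$ at the tight pair of $u$ is $\gamma_{uu}$. The entry of $\rho_2$ at the tight pair of $uv$ is $\gamma_{uv}$. All other entries are zero. Every vertex lies on an edge of weight $\lambda$, so both matrices are strictly diagonally dominant. They have the same trace, which is between $1$ and $M^{O(1)}$. We obtain $R_G$ by dividing by this trace, and in the rest of the proof we omit this harmless factor. Let $\Phi(\rho)$ be the principal submatrix of $\re\rho$ on the edges $e_u$.

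Let $[z_{uv}]$ solve the Gram problem. Set
\[
\rho^0=\sum_{u,v}z_{uv}\psi_u\psi_v^\top\succeq0,\qquad\psi_u=|e_u\rangle+|e_u'\rangle .
\]
By \eqref{ptr} and Lemma \ref{graph}(b), the marginals of $\rho^0$ have the required entries at the tight pairs. Assign each pair of distinct rows of $G_0$ which is not tight to one set $U\in\cF_1$ that contains it. Let $N_U$ be the symmetric matrix which keeps the entries of $\tr_2\rho^0$ at the pairs assigned to $U$, and is zero elsewhere. Then
\[
\|N_U\|\le\|\tr_2\rho^0\|_F\le\tr\rho^0=\mu\le\lambda .
\]
Let $I_U$ be the diagonal projection on $U$, and let $y_U$ be the new column of $U$. Add to $\rho^0$ the positive semidefinite matrix $(\lambda I_U-N_U)\otimes|y_U\rangle\langle y_U|$. This cancels $N_U$ in the first marginal. As $\tr N_U=0$, its only other effect on the marginals is to add the weights of the edges at $y_U$ to the two diagonals. Do this for all $U\in\cF_1$, and symmetrically for all $U\in\cF_2$. We obtain a solution $\rho$ of $\cT(H_G,R_G)$ with $\Phi(\rho)=[z_{uv}]$.

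Conversely, let $\rho\succeq0$ have residual $\delta\le1$. The data are real, so we may replace $\rho$ by $\re\rho$. Write it as the Gram matrix of vectors $v_e$, $e\in[n_1]\times[n_2]$, and call $\|v_e\|^2$ the mass of $e$. The total mass is at most $M^{O(1)}$, and the mass of the non-edges is at most $\delta$.

Consider a tight pair, joined by the edges $e,e'$. In the sum \eqref{ptr}, or in its analog for columns, every term other than $\langle v_e,v_{e'}\rangle$ involves a non-edge. Hence $\langle v_e,v_{e'}\rangle$ equals the prescribed value up to $M^{O(1)}\sqrt\delta$.

Next, sum the diagonal of $\tr_2\rho$ over the old rows, and subtract the sum of the diagonal of $\tr_1\rho$ over the new columns. The result is
\[
\text{mass}(\text{old rows}\times\text{old columns})-\text{mass}(\text{new rows}\times\text{new columns}).
\]
The same difference computed from $\rho_1,\rho_2$ is $\mu$. No edge joins a new row to a new column, so the mass of $G_0$ is at most $\mu+M^{O(1)}\delta$. Therefore
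\[
\sum_u\|v_{e_u}-v_{e_u'}\|^2\le\mu-2\sum_u\gamma_{uu}+M^{O(1)}\sqrt\delta=M^{O(1)}\sqrt\delta .
\]
Replace each $v_{e_u'}$ by $v_{e_u}$ in the inner products given by the tight pairs. It follows that $\Phi(\rho)$ has residual at most $M^{O(1)}\delta^{1/4}$. Now apply Lemma \ref{net}.
\end{proof}

\section{The quadratic cost on the line}\label{sec:one}
In this section we replace the $\ell$ tensor products in \eqref{HG} by one. Call a Hermitian operator \emph{local} if it has the form $Y_1\otimes I+I\otimes Y_2$. Write $C\equiv C'$ if $C-C'$ is local. In that case $\tr(C-C')\rho$ is constant on $\Gamma(R)$.

\subsection{Simulation of a cost}
\begin{definition}\label{defsim}
Let $H\succeq0$ and $H'\succeq0$ act on $\cH_1\otimes\cH_2$ and $\cH_1'\otimes\cH_2'$ respectively. We say that $H'$ \emph{simulates} $H$ if there is an isometry $V$ from the first space into the second such that:
\begin{enumerate}[(a)]
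\item $H'\succeq\gamma(I-VV^*)$ and $V^*H'V=\gamma'H$, where $\gamma,\gamma'>0$, and $\|H'\|$, $1/\gamma$, $1/\gamma'$ are at most $M^{O(1)}$.
\item For every Hermitian $\rho$ the pair of marginals of $V\rho V^*$ is $\cL(\tr_2\rho,\tr_1\rho)$, where $\cL$ is a linear map with a left inverse of norm at most $M^{O(1)}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{sim}
Assume that $H'$ simulates $H$.
\begin{enumerate}[(a)]
\item $\cT(H',\cL(R))$ encodes $\cT(H,R)$ for every pair $R$ of density matrices.
\item $\ker H'=V\ker H$. Every local operator on $\cH_1\otimes\cH_2$ equals $V^*LV$ for some local $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Phi(\rho')=V^*\rho'V$. A solution $\rho$ of $\cT(H,R)$ is the image of the solution $V\rho V^*$. Suppose that $\rho'$ has residual $\delta\le1$, and put $\rho=\Phi(\rho')$. Then $\tr(I-VV^*)\rho'\le\delta/\gamma$. By the Cauchy--Schwarz inequality, $\|\rho'-V\rho V^*\|\le M^{O(1)}\sqrt\delta$. So $V\rho V^*$ has residual at most $M^{O(1)}\sqrt\delta$. By Definition \ref{defsim} the same holds for $\rho$.

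(b) The first claim follows from Definition \ref{defsim}(a). The second holds because the adjoint of $\cL$ is surjective.
\end{proof}

\subsection{An entangled ancilla}
The next lemma gives an operator with a single interaction term, whose ground state is unique and carries $\ell$ independent correlations.

\begin{lemma}\label{anc}
There are rational matrices $A_0,X_0,F_1,\ldots,F_\ell\in\rS_{3\ell}$ of norm at most $\ell^{O(1)}$, with $F_t\succeq0$, and a rational vector $\Omega\in\R^{3\ell}\otimes\R^{3\ell}$ of squared norm $21\ell$, such that:
\begin{enumerate}[(a)]
\item The operator $H_0=X_0\otimes I+I\otimes X_0-A_0\otimes A_0$ annihilates $\Omega$, and its eigenvalues on $\Omega^\perp$ are at least some $\gamma_0\ge\ell^{-O(1)}$.
\item $(F_t\otimes A_0)\Omega=(A_0\otimes F_t)\Omega=0$ and $\langle\Omega,(F_s\otimes F_t)\Omega\rangle=\delta_{st}$ for $s,t\in[\ell]$.
\end{enumerate}
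\end{lemma}
\begin{proof}
Identify $\C^{3\ell}\otimes\C^{3\ell}$ with the square matrices of order $3\ell$, so that $(P\otimes Q)Y=PYQ^\top$. Let $\Lambda_1=\diag(1,\ldots,\ell)$ and $\Lambda_2=\diag(\ell+1,\ldots,2\ell)$. Let $\1$ be the vector of ones. The matrix $\Theta=I_\ell-\frac2\ell\1\1^\top$ is symmetric and orthogonal. Set
\[
S=\begin{bmatrix}0&\Lambda_1&0\\0&0&\Theta\Lambda_2\\0&0&0\end{bmatrix},\qquad
\Omega=\begin{bmatrix}I_\ell&0&0\\0&2I_\ell&0\\0&0&4I_\ell\end{bmatrix},\qquad A_0=S+S^\top,
\]
\[
K=\Omega A_0\Omega^{-1}=\tfrac12S+2S^\top,\qquad X_0=\tfrac15(K^\top K+A_0^2).
\]

(a) Let $L_1=K\otimes I-I\otimes A_0$ and $L_2=A_0\otimes I-I\otimes K$. Since $K+K^\top=\frac52A_0$, we have
\[
5H_0=L_1^\top L_1+L_2^\top L_2 .
\]
Since $K\Omega=\Omega A_0$ and $A_0\Omega=\Omega K^\top$, every matrix $Y$ satisfies
\[
L_1(\Omega Y)=\Omega[A_0,Y],\qquad L_2(\Omega Y)=\Omega[K^\top,Y].
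\]
In particular $H_0\Omega=0$.

Put $\beta=\langle\Omega Y,H_0(\Omega Y)\rangle^{1/2}$. The matrices $S$ and $S^\top$ are linear combinations of $A_0$ and $K^\top$ with constant coefficients. So $[S,Y]$ and $[S^\top,Y]$ have Frobenius norm $O(\beta)$. As $\|S\|=2\ell$, the commutators of $Y$ with
\[
S^\top S=\diag(0,\Lambda_1^2,\Lambda_2^2)\quad\text{and}\quad SS^\top=\diag(\Lambda_1^2,\Theta\Lambda_2^2\Theta,0)
\]
have norm $O(\ell\beta)$. The first commutator shows that $y_{ij}=O(\ell\beta)$ for $i\ne j$, unless $i,j\in[\ell]$. The upper left block of the second commutator gives the same bound in the remaining case. Hence the commutator of $S$ with the diagonal part of $Y$ has norm at most $\ell^{O(1)}\beta$.

Since $\ell\ge3$, the nonzero entries of $S$ are at least one in absolute value, and they form a connected graph on $[3\ell]$. Therefore $\|Y-y_{11}I\|_F\le\ell^{O(1)}\beta$. If $\Omega Y\perp\Omega$, then
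\[
\|\Omega Y\|_F\le\|\Omega(Y-y_{11}I)\|_F\le\ell^{O(1)}\beta .
\]
This proves (a).

(b) The kernel of $A_0$ contains the vectors $(x,0,x')$ with $\Lambda_1x+\Theta\Lambda_2x'=0$, which form a space of dimension $\ell$. By the Gram--Schmidt process there are nonzero rational vectors $y_1,\ldots,y_\ell\in\Omega^{-1}\ker A_0$ with $y_s^\top\Omega y_t=0$ for $s\ne t$. Set $F_t=y_ty_t^\top/(y_t^\top\Omega y_t)$. Then $\|F_t\|\le1$, $A_0\Omega F_t=F_t\Omega A_0=0$, and $\tr\Omega F_s\Omega F_t=\delta_{st}$.
\end{proof}

\subsection{One tensor product}
From now on $\cH_i=\C^{n_i}\otimes\C^{3\ell}$ and $X_i=I_{n_i}\otimes X_0$. For $\varepsilon>0$ define
\begin{equation}\label{AB}
\begin{aligned}
&A=I_{n_1}\otimes A_0+\varepsilon\sum_{t=1}^\ell P_t\otimes F_t,\qquad
B=I_{n_2}\otimes A_0-\varepsilon\sum_{t=1}^\ell Q_t\otimes F_t,\\
&H=X_1\otimes I+I\otimes X_2-A\otimes B .
\end{aligned}
\end{equation}

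\begin{proposition}\label{line}
Let $\varepsilon=\ell^{-c}$, where the integer $c$ is a sufficiently large absolute constant. Then $H\succeq0$, and $H$ simulates $H_G$.
\end{proposition}
\begin{proof}
Reorder the factors as $(\C^{n_1}\otimes\C^{n_2})\otimes(\C^{3\ell}\otimes\C^{3\ell})$. Then $H=I\otimes H_0+\varepsilon H_1+\varepsilon^2H_2$, where
\begin{align*}
H_1&=\sum_t\big((I\otimes Q_t)\otimes(A_0\otimes F_t)-(P_t\otimes I)\otimes(F_t\otimes A_0)\big),\\
H_2&=\sum_{s,t}(P_s\otimes Q_t)\otimes(F_s\otimes F_t)\succeq0 .
\end{align*}
Let $V\xi=\xi\otimes\Omega/\sqrt{21\ell}$. Lemma \ref{anc}(b) gives $H_1V=0$ and $V^*H_2V=H_G/(21\ell)$. As $H_1$ is Hermitian and $H_1V=0$, we have $H_1\succeq-\|H_1\|(I-VV^*)$. Choose $c$ so that $\varepsilon\|H_1\|\le\gamma_0/2$. Lemma \ref{anc}(a) yields
\[
H\succeq\frac{\gamma_0}2(I-VV^*),\qquad V^*HV=\frac{\varepsilon^2}{21\ell}H_G .
\]
If $\rho$ has the marginals $\rho_i$, then $V\rho V^*$ has the marginals $\rho_i\otimes\Omega^2/(21\ell)$. A partial trace recovers $\rho_i$.
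\end{proof}

Observe that $(A\otimes I-I\otimes B)^2\equiv2H$. In the eigenbases of $A$ and $B$ this is the cost $|x-y|^2$ between two finite lists of real numbers, which depend only on $M$. Thus quantum transport on the line, with positive definite marginals, already encodes every SDP.

\section{The one-bit, oscillator and SWAP costs}\label{sec:three}
In this section we obtain a simulation of $H$ by restricting each standard cost to a product of two subspaces.

\subsection{Compressions of the standard costs}
\begin{lemma}\label{comp}
For each of the three families there are an integer $n=M^{1/2+o(1)}$, real isometries $J_1,J_2$ into $\C^n$, and an operator $\tilde H$ which simulates $H$, all depending only on $M$, such that
\begin{equation}\label{compeq}
(J_1\otimes J_2)^*C_n(J_1\otimes J_2)\equiv\tilde H .
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta=\ell^{-c'}$, where the integer constant $c'$ is so large that $\zeta\|A\|$, $\zeta\|B\|$, $\zeta^2\|X_0\|$ and $\zeta^2\|H\|$ are at most $0.01$. Set
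\begin{align*}
T_1&=\tfrac12(I+\zeta A),&E_1&=\tfrac12I+\zeta A+\zeta^2X_1,\\
T_2&=\tfrac12(I+\zeta B),&E_2&=\tfrac12I+\zeta B+\zeta^2X_2,
\end{align*}
and $E=E_1\otimes I+I\otimes E_2$. Then $0\prec T_i\prec I$, $E_i\succeq0.48\,I$, and
\begin{equation}\label{TT}
4T_1\otimes T_2=E-\zeta^2H .
\end{equation}
Factor $T_i=\Psi_i^\top\Psi_i$ and $I-T_i=\Xi_i^\top\Xi_i$, where $\Psi_i,\Xi_i$ are real matrices with $M^{1/2+o(1)}$ rows. A rational choice is given in Appendix \ref{sec:flop}.

\emph{The one-bit cost.} Let $J_ix$ be the vector with $\Psi_ix$ in the odd coordinates and $\Xi_ix$ in the even coordinates, padded by zeros. Then $J_i$ is an isometry and $J_i^*\Pi_nJ_i=T_i$. Since $C_n^{\rm bit}\equiv-2\Pi_n\otimes\Pi_n$, the equality \eqref{TT} gives \eqref{compeq} with $\tilde H=\frac12\zeta^2H$. This operator simulates $H$, with $V=I$.

\emph{The oscillator cost.} Recall that $\hat q$ and $\hat p$ connect only consecutive Fock states, that $\langle j|\hat q|j+1\rangle=\sqrt{(j+1)/2}$, and that the matrix of $\hat p$ is skew-symmetric. Define an isometry $J:\C^n\to\C^{3n}$ by
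\[
J|j\rangle=\alpha_j|3j\rangle+\beta_j|3j+1\rangle,\qquad\alpha_j^2+\beta_j^2=1,\qquad0\le j<n,
\]
with real $\alpha_j,\beta_j$. Then $J^*\hat pJ=0$, and $J^*\hat qJ$ is diagonal with the entries $2\alpha_j\beta_j\sqrt{(3j+1)/2}$. Choose $\alpha_j,\beta_j$ so that $J^*\hat qJ=\frac12\Pi_n$. Then
\[
(J\otimes J)^*C_{3n}^{\rm osc}(J\otimes J)\equiv\tfrac14C_n^{\rm bit},
\]
and we compose with the previous case. The sign of the term $\hat p\otimes\hat p$ plays no role, so the convention of \cite{DT21} is covered as well.

\emph{The SWAP cost.} Let $\cH=\cH_1\oplus\cH_2$, $T=T_1\oplus T_2$, $\Psi=\Psi_1\oplus\Psi_2$ and $\Xi=\Xi_1\oplus\Xi_2$. Define isometries on $\cH$ by
\[
J_1x=(\Psi x,\Xi x,0),\qquad J_2x=(\Psi x,0,\Xi x).
\]
Then $J_1^*J_2=T$, and so $(J_1\otimes J_2)^*\F(J_1\otimes J_2)=(T\otimes T)\F$. Hence \eqref{compeq} holds for the operator $\tilde H$ on $\cH\otimes\cH$ given by
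\[
8\tilde H=(2E_1\oplus\tfrac12E_2)\otimes I+I\otimes(\tfrac12E_1\oplus2E_2)-4(T\otimes T)\F .
\]
It remains to show that $\tilde H$ simulates $H$.

Split $\xi\in\cH\otimes\cH$ into its components $\xi_{ij}\in\cH_i\otimes\cH_j$. Each space $\cH_i\otimes\cH_i$ is invariant under $\tilde H$, and on it
\[
8\tilde H\succeq(2.5\cdot0.48-1.01^2)I\succeq\tfrac18I .
\]
Put $u=\xi_{12}$, $v=\F\xi_{21}$, $d=2u-v$ and $s=2u+v$. These vectors lie in $\cH_1\otimes\cH_2$. By \eqref{TT}, the contribution of $\xi_{12}$ and $\xi_{21}$ to $\langle\xi,8\tilde H\xi\rangle$ is
\begin{multline*}
2\langle u,Eu\rangle+\tfrac12\langle v,Ev\rangle-2\re\langle u,(E-\zeta^2H)v\rangle\\
=\big\langle d,(\tfrac12E-\tfrac14\zeta^2H)d\big\rangle+\tfrac14\zeta^2\langle s,Hs\rangle\ \ge\ \tfrac18\|d\|^2 .
\end{multline*}
Define the isometry $Vx=(x+2\F x)/\sqrt5$ on $\cH_1\otimes\cH_2$. Then
\[
\|(I-VV^*)\xi\|^2=\|\xi_{11}\|^2+\|\xi_{22}\|^2+\tfrac15\|d\|^2 .
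\]
Thus $8\tilde H\succeq\frac18(I-VV^*)$. For $\xi=Vx$ we have $d=0$ and $s=4x/\sqrt5$, so $8V^*\tilde HV=\frac45\zeta^2H$. Finally, if $\rho$ has the marginals $\rho_1,\rho_2$, then $V\rho V^*$ has the marginals
\[
\tfrac15(\rho_1\oplus4\rho_2),\qquad\tfrac15(4\rho_1\oplus\rho_2).
\]
The cross terms vanish under the partial traces because $\cH_1\perp\cH_2$. So both conditions of Definition \ref{defsim} hold.
\end{proof}

\subsection{Completeness}
\begin{proof}[Proof of Theorem \ref{main}]
By Propositions \ref{marr} and \ref{line}, and Lemmas \ref{comp} and \ref{sim}(a), there is a pair $\tilde R=(\tilde\rho_1,\tilde\rho_2)$ of real density matrices such that $\cT(\tilde H,\tilde R)$ encodes \eqref{sdp}, by some map $\tilde\Phi$. Put $J=J_1\otimes J_2$, and write
\[
J^*C_nJ=\tilde H+Y_1\otimes I+I\otimes Y_2 .
\]
Define
\[
\rho_i=J_i\tilde\rho_iJ_i^*,\qquad\kappa_0=\tr Y_1\tilde\rho_1+\tr Y_2\tilde\rho_2,\qquad\Phi(\rho)=\tilde\Phi(J^*\rho J).
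\]
A coupling is supported in the tensor product of the ranges of its marginals; see \cite[Proposition 2.4]{CEFZ23}. So $\tilde\rho\mapsto\rho=J\tilde\rho J^*$ is a bijection from $\Gamma(\tilde R)$ onto $\Gamma(R)$, and
\[
\tr C_n\rho=\kappa_0+\tr\tilde H\tilde\rho .
\]
Hence $\tr C_n\rho-\kappa_0$ is nonnegative, and it is the residual of $\tilde\rho$ in $\cT(\tilde H,\tilde R)$. As $\Gamma(R)$ is compact, parts (a)--(c) follow from Definition \ref{defenc}. The complexity claims are verified in Appendix \ref{sec:flop}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) We have $C_n\succeq0$ and $\|C_n\|\le8n$. Let $R_\delta$ be the pair of the matrices $(1-\delta)\rho_i+\delta I/n$. If $\cZ\ne\emptyset$, then $\kappa(C_n,R_\delta)\le\kappa_0+8n\delta$. Compute $\kappa(C_n,R_\delta)$ within $\delta$. If the result exceeds $\kappa_0+9n\delta$, then $\cZ=\emptyset$.

Otherwise some $\rho\in\Gamma(R_\delta)$ has cost at most $\kappa_0+10n\delta$. Its marginals show that $\tr(I-JJ^*)\rho\le2\delta$. As in the proof of Lemma \ref{sim}, the matrix $J^*\rho J$ has residual at most $M^{O(1)}\sqrt\delta$ in $\cT(\tilde H,\tilde R)$. For a suitable $\delta=(\eta/M)^{O(1)}$ it is mapped to an $\eta$-solution. Since $n^{2\alpha}=M^{\alpha+o(1)}$, we get the stated complexity.

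(b) The condition $\kappa(C_n,R)\le\kappa_0$ is an instance of the SDFP, after the usual passage to real matrices. Conversely, consider an instance $Z\succeq0$, $\sum a_{tij}z_{ij}=b_t$ of the SDFP. By \cite{PK97}, if it has a solution, then it has one with entries at most $2^{2^p}$ in absolute value, where $p$ is a fixed polynomial in the length of the input. Consider the system
\[
Z\succeq0,\qquad\sum_{i,j}a_{tij}z_{ij}=b_ts_p,\qquad s_0=\tfrac12,\qquad
\begin{bmatrix}1&s_{j-1}\\s_{j-1}&s_j\end{bmatrix}\succeq0\quad(j\in[p]),
\]
with all diagonal entries at most one. The conditions on the $s_j$ allow exactly the values $s_p\in[2^{-2^p},1]$. So the new system is solvable if and only if the old one is. View its matrices as diagonal blocks of one positive semidefinite matrix, and rescale the equations. This gives the form \eqref{sdp}, and Theorem \ref{main}(a) applies.
\end{proof}

\section{Barriers for the dual problem}\label{sec:lower}
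In this section we show that the dual domain has sections which are nearly cubes of large dimension. A barrier for $\rD(C)$ gives a barrier for $\hat\rD(C)$, by projecting along $(I,-I)$. Hence it gives a barrier for every nonempty affine preimage of $\hat\rD(C)$. The parameter does not increase.

We need a stable form of the bound of Nesterov and Nemirovskii for the cube \cite[Proposition 2.3.6]{NN94}.

\begin{lemma}\label{cube}
For each positive integer $s$ there is $\eta\in(0,1)$ with the following property. If $\rD$ is an open convex set and $[-1+\eta,1-\eta]^s\subset\rD\subset(-1,1)^s$, then every barrier for $\rD$ has parameter $\theta\ge s-1$.
\end{lemma}
\begin{proof}
Let $0<\tau<\frac12$, $\eta=\tau^2$, $t=1/(2\tau)$ and $x=(1-\tau)\1$. Let $f$ be the barrier, and let $h_i$ be $\tau$ times the $i$th standard basis vector. Since $x+h_i\notin\rD$, the fact \eqref{f1} gives $f''(x)[h_i,h_i]\ge1$. Since $x-2th_i\in\rD$, the inequality \eqref{f2} at the point $x-th_i$ gives $f'(x-th_i)[h_i]\ge-\theta/t$. Integrating \eqref{f3} we obtain
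\[
f'(x)[h_i]\ge-\frac\theta t+\int_0^t\frac{du}{(1+u)^2}=\frac1{1+2\tau}-2\tau\theta .
\]
The point $y=(1-\tau^2)\1$ lies in $\rD$, and $y-x=(1-\tau)\sum_ih_i$. By \eqref{f2},
\[
\theta\ge s(1-\tau)\Big(\frac1{1+2\tau}-2\tau\theta\Big).
\]
If $\tau$ is small enough in terms of $s$, this implies $\theta\ge s-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{barthm}]
(a) Let $\sigma_1,\ldots,\sigma_n$ be the $n$ most frequent values of $x+x'$ on $[n]^2$. They are attained $\sum_{j=1}^n(n-\lfloor j/2\rfloor)\ge\frac34n^2$ times in total. So the number $s$ of pairs $x<x'$ whose sum is one of them is at least $\frac38n^2-\frac n2$.

Index $z\in\R^s$ by these pairs. For $\lambda>1$, let $X(z)\in\rS_n$ have the entries $-z_{xx'}\lambda^{2(x-x')^2}$ at these pairs, and zeros elsewhere. Let $C$ be diagonal, with the entry $\lambda^{2(2x-\sigma_y)^2}$ at $(x,y)$. Then $C-X(z)\otimes I$ is a direct sum of blocks indexed by $y\in[n]$. Scale the block $y$ by a diagonal congruence to have unit diagonal. Because
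\[
(2x-\sigma_y)^2+(2x'-\sigma_y)^2=2(x-x')^2+2(x+x'-\sigma_y)^2,
\]
its off-diagonal entries become $z_{xx'}\lambda^{-2(x+x'-\sigma_y)^2}$.

Each matrix $\left[\begin{smallmatrix}1&z_{xx'}\\z_{xx'}&1\end{smallmatrix}\right]$ is a principal submatrix of one of the scaled blocks. As $\lambda\to\infty$, every scaled block tends to a direct sum of such matrices and ones, uniformly for $z\in[-1,1]^s$. Hence for large $\lambda$ the set $\{z:(X(z),0)\in\hat\rD(C)\}$ satisfies the assumption of Lemma \ref{cube}. Thus $\theta\ge s-1\ge\frac38n^2-n$.

(b) Given a large $n$, take the largest $M$ with $n(M)\le n$. Then $M=n^{2-o(1)}$. The cost $C_{n(M)}$ is a compression of $C_n$. So by Lemma \ref{comp} there are isometries $J_1,J_2$ into $\C^n$ and a local $L_0$ with
\[
(J_1\otimes J_2)^*C_n(J_1\otimes J_2)=\tilde H+L_0 .
\]
Apply Lemma \ref{sim}(b) twice. We get an isometry $V$ such that $\ker\tilde H=V\ker H_G$, and such that every local operator on $\C^{n_1}\otimes\C^{n_2}$ is $V^*LV$ for some local $L$.

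Let $s\ge M$ be the number of vertices of $\cN$. For $z\in\R^s$, let $X(z)\in\rS_{n_1}$ have unit diagonal, the entry $z_u$ at the tight pair of $u$, and zeros elsewhere. By Lemma \ref{graph}(b), the compression of $X(z)\otimes I$ to $\ker H_G$ is the direct sum of the matrices $\left[\begin{smallmatrix}1&z_u\\z_u&1\end{smallmatrix}\right]$ and an identity matrix. Choose a local $L(z)$, affine in $z$, with $V^*L(z)V=X(z)\otimes I$. Then $L(z)$ is positive definite on $\ker\tilde H$ exactly when $z\in(-1,1)^s$.

We use twice the following consequence of the Schur complement formula. If $P\succeq0$, and a compact family of Hermitian matrices $L$ is positive definite on $\ker P$, then $L+\lambda P\succ0$ for the whole family once $\lambda$ is large.

Let $\eta$ be given by Lemma \ref{cube}. First choose $\beta>0$ such that $\tilde H+\beta L(z)\succ0$ on $[-1+\eta,1-\eta]^s$. Write $\beta L(z)-L_0=Y_1(z)\otimes I+I\otimes Y_2(z)$, with $Y_i$ affine in $z$, and set
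\[
\hat Y_i(z)=J_iY_i(z)J_i^*+\lambda(I-J_iJ_i^*),\qquad C(z)=C_n+\hat Y_1(z)\otimes I+I\otimes\hat Y_2(z).
\]
The compression of $C(z)$ by $J_1\otimes J_2$ is $\tilde H+\beta L(z)$. So $C(z)\succ0$ implies $z\in(-1,1)^s$. The coefficient of $\lambda$ in $C(z)$ is positive semidefinite, and its kernel is the range of $J_1\otimes J_2$. Hence for large $\lambda$ we have $C(z)\succ0$ on $[-1+\eta,1-\eta]^s$. Lemma \ref{cube}, applied to $\{z:C(z)\succ0\}$, gives $\theta\ge s-1\ge n^{2-o(1)}$.
\end{proof}

\appendix
\section{Self-concordant barriers}\label{sec:bar}
Let $\rD$ be an open convex subset of a finite dimensional real vector space. A \emph{barrier} for $\rD$ with parameter $\theta$ is a convex $C^3$ function $f$ on $\rD$, which tends to infinity at the boundary and satisfies
\[
|f'''(x)[h,h,h]|\le2f''(x)[h,h]^{3/2},\qquad f'(x)[h]^2\le\theta f''(x)[h,h]
\]
for all $x\in\rD$ and all $h$. These conditions are preserved under composition with an affine map. Let $x\in\rD$ and $r=f''(x)[h,h]^{1/2}$. We use three standard facts \cite[Sections 2.1 and 2.3]{NN94}:
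\begin{align}
&x+h\in\rD&&\text{if }r<1,\label{f1}\\
&f'(x)[y-x]\le\theta&&\text{if }y\in\rD,\label{f2}\\
&f''(x-th)[h,h]\ge\frac{r^2}{(1+tr)^2}&&\text{if }t\ge0\text{ and }x-th\in\rD.\label{f3}
\end{align}

\section{Arithmetic complexity of the reduction}\label{sec:flop}
We count arithmetic operations and comparisons. For the oscillator cost we also use $O(n)$ square roots, to find $\alpha_j$ and $\beta_j$.

The construction of Lemma \ref{gram} takes $O(M)$ operations. The recursion in Lemma \ref{tri}(d) has at most $k$ levels. On each level one colors regular bipartite multigraphs with $|W|$ edges in total, which takes $O(|W|\log|W|)$ operations \cite{Alo03}. There are $k^{O(1)}|W|$ tracks. The free sets and the sides of the rectangles are listed in $k^{O(1)}|\cX|$ operations. So $R_G$ and all $P_t,Q_t$ are found in $M^{1+o(1)}$ operations.

The matrices $A,B,X_i,T_i,E_i$ are block diagonal, with blocks of order $3\ell=\log^{O(1)}M$. Their entries are rational numbers with $\ell^{O(1)}$ bits. By Gaussian elimination, each block of $T_i$ or $I-T_i$ is a sum of $3\ell$ matrices $(p/q)vv^\top$, where $v$ is rational and $p,q$ are positive integers with $\ell^{O(1)}$ bits. A power of two is a sum of at most two integer squares. So the binary expansion of $pq$ writes $p/q=pq/q^2$ as a sum of $\ell^{O(1)}$ rational squares. This gives rational factors $\Psi_i,\Xi_i$, which are direct sums of blocks with $\ell^{O(1)}$ rows and columns.

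Hence $J_1$ and $J_2$ have $\ell^{O(1)}$ nonzero entries in each row and column, and $n\le\ell^{O(1)}(n_1+n_2)$. The pair $R$ and the number $\kappa_0$ are therefore computed in $n^2\ell^{O(1)}=M^{1+o(1)}$ operations. For the SWAP cost and the one-bit cost all the steps are rational, and all the numbers have length polynomial in the length of the input.

\end{document}
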